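# The Price of More Tasks in Parametric Bandits with Action-Dependent Coarsened Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a parametric bandit with action-dependent coarsened feedback, a learner repeatedly picks one of $K$ tasks and one of $M$ options, and the option determines both the reward and the observation. When every option is informative, the minimax regret over $T$ rounds is known to be about $\sqrt{KT}$. We ask how it grows with $K$ when information must be paid for. For every continuous model, we determine the minimax regret for all $2\le K\le T$, up to a factor $O(\log^2T)$, by a formula that involves only one task. For semialgebraic models whose tasks can differ in value, we then identify exactly which joint rates in $K$ and $T$ occur. The answer changes at $K=T^{1/3}$. Above this threshold, the rate is always the one-task regret plus $K^\gamma T^{1-\gamma}$ for a rational $\gamma\le1/2$. Below it, there can be arbitrarily many phase transitions, including many ranges in which further tasks are essentially free. This happens with three options and a scalar parameter.

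## 1 Introduction

A learner who must choose among many alternatives often has several ways to examine each one. Consider a producer with $K$ production lines, some of them slightly flawed. The producer can run a line without inspection, pay a fee to test its output, or use a destructive test that wastes value only if the line is sound. The fee is paid on every line examined. The loss from the destructive test is paid about once, because the search can stop at the first sound line. The best test therefore depends on the number of lines.

**Bandit formulation.** Li et al. [2026] introduced a model for such decisions. Each of $K$ *tasks* has an unknown parameter. Each of $M$ *options* turns that parameter into a mean reward and a categorical feedback law. The learner selects a task and an option in each round and sees only the feedback. Li et al. prove that the minimax regret is $\widetilde\Theta(\sqrt{KT})$ under either of two assumptions, both of which make every option informative about every reward. We remove these assumptions and ask: *in which ways can the minimax regret depend on the number of tasks?*

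**Why existing results do not answer this.** Classification theorems for partial monitoring fix a game and let $T$ grow, so $K$ is absorbed into the constants. General bounds based on the decision-estimation coefficient have a gap governed by the entropy of the model class, which here grows linearly in $K$. Neither approach determines the exponent of $K$.

**Our approach.** We charge each option in two ways. The *solo charge* measures its loss against the best option of the same task and is counted once. The *crowd charge* measures its loss on an inferior task and is counted $K$ times. A *barrier* is a state of knowledge about one task in which every option may already have incurred a large charge. Barriers give lower bounds. In their absence, an optimistic algorithm with randomly ranked tasks has small regret.

The two charges can interact only while the regret is below $T/K$, the number of rounds per task. In a semialgebraic model whose tasks can differ in value, the regret is at least of order $\sqrt{KT}$. These two quantities meet at $K=T^{1/3}$.

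**Contributions.**

- We determine the minimax regret of every continuous model up to $O(\log^2T)$, uniformly in $K$ (Theorems 1 and 3).
- We show that, for semialgebraic models with non-constant task value, the regret exponent is a piecewise affine function of $\log K/\log T$ with at most two pieces beyond $1/3$ (Theorem 2).
- We show that every function satisfying our necessary conditions occurs with at most three options, and that scalar models have arbitrarily many phases (Theorem 4).

## 2 Related Work

**Tasks with options.** The closest work is Li et al. [2026], whose model and optimistic task selection we build on. Their $\sqrt{KT}$ rate is the smallest in our classification. Regional bandits [Wang et al., 2018] have the same two-level structure with observed rewards. In Bayesian control, arms with internal decisions are called superprocesses [Whittle, 1980].

**Partial monitoring and costly feedback.** Finite partial-monitoring games have four possible rates in $T$ [Bartók et al., 2014]. With infinitely many outcomes, Lattimore [2022] characterizes the exponent of $T$ by an information ratio and realizes every exponent in $[1/2,1]$. Joint dependence on $T$ and the number of actions is known for particular feedback structures, including label-efficient bandits [Audibert and Bubeck, 2010] and feedback graphs [Alon et al., 2015, Kocák and Carpentier, 2023]. Krueger et al. [2020] study rewards observed at a fixed price. We are not aware of an earlier description of all joint rates generated by repeating one task.

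**Moduli and algorithmic ideas.** Our formula is a Hellinger modulus in the tradition of Donoho and Liu [1991] and the decision-estimation coefficient [Foster et al., 2021, 2023a]. Foster et al. [2023b] show that such measures cannot be tight for all hidden-reward problems. We obtain tightness by fixing the options and alphabets and letting only the number of tasks grow. Our option rule resembles regret balancing [Abbasi-Yadkori et al., 2020], and arm-dependent index penalties appear in Lattimore [2015]. The passage from semialgebraic functions to piecewise linear exponents is standard in the study of logarithmic limit sets [Bergman, 1971, Alessandrini, 2013].

## 3 Problem Setting

### 3.1 General Model

A *model* consists of a parameter space $\Theta$ and, for each option $j\in[M]$, a mean reward $\mu(\cdot,j):\Theta\to[0,1]$ and a feedback law $g_j(\cdot;\theta)$ on a finite alphabet $\mathcal Y_j$. Write
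$$v(\theta):=\max_j\mu(\theta,j),\qquad \Delta_j(\theta):=v(\theta)-\mu(\theta,j),\qquad D:=\sum_j|\mathcal Y_j|.$$
The learner knows the model, $K$ and $T$, but not the task parameters $\theta_1,\dots,\theta_K$. In round $t$ it selects $(I_t,J_t)$ and observes only a fresh draw from $g_{J_t}(\cdot;\theta_{I_t})$. With $\mu^*:=\max_iv(\theta_i)$, the regret and minimax regret are
$$R_T:=\sum_{t=1}^T\big(\mu^*-\mu(\theta_{I_t},J_t)\big),\qquad \mathcal R(K,T):=\inf_{\text{policies}}\ \sup_{\theta_1,\dots,\theta_K\in\Theta}\mathbb E[R_T].$$

**Assumption 1 (Continuity).** The set $\Theta\subset\mathbb R^d$ is compact and connected, and all functions $\mu(\cdot,j)$ and $g_j(y;\cdot)$ are continuous.

Assumption 1 is in force throughout. Li et al. take $\Theta$ to be an interval. The classification uses one further condition.

**Assumption 2 (Semialgebraic model).** The set $\Theta$ and the graphs of all $\mu(\cdot,j)$ and $g_j(y;\cdot)$ are finite Boolean combinations of sets defined by polynomial inequalities. Moreover, $v$ is not constant.

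This covers piecewise polynomial models, including the coding model of Li et al. If $v$ is constant, there is no reason to change tasks and $\mathcal R(K,T)=\mathcal R(1,T)$.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the model. We write $F\approx G$ if $G\lesssim F\lesssim G\log^2T$ uniformly over the integers $2\le K\le T$ under consideration.

Let $H^2(P,Q):=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ and $H_j(\theta,\vartheta):=H(g_j(\cdot;\theta),g_j(\cdot;\vartheta))$. The metric $H$ dominates total variation and does not increase under marginalization. Its square is subadditive over products and is at most $\min\{2,\mathrm{KL}\}$. Also, $H^2(\mathrm{Ber}(p),\mathrm{Ber}(0))\le2p$.

### 3.2 Inspection as an Instance

Fix $\gamma\in(0,1/2]$ and a compact connected set
$$Z\subset\{(u,a,b):0\le u\le a\le b\le1\}$$
that meets both $\{u=0\}$ and $\{u=1\}$. The *inspection model* has parameter space
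$$\Theta_Z:=\{(u,a,b,\sigma)\in Z\times[0,1]:u\sigma(1-\sigma)=0\}.$$
This set consists of two copies of $Z$ joined above $\{u=0\}$, so it is connected. A task with $u>0$ is either *sound* ($\sigma=1$) or *flawed* ($\sigma=0$). The task value is $v=1-(1-\sigma)u/2$, and Table 1 gives the options.

Table 1: The inspection model. All feedback bits are independent.

| Option | Reward | Means of the feedback bits |
|---|---|---|
| 1 (serve) | $v$ | $u,\ a,\ b$ |
| 2 (paid test) | $v-a/2$ | $u,\ a,\ b,\ \sigma u^{1/\gamma}$ |
| 3 (destructive test) | $v-\sigma b/2$ | $u,\ a,\ b,\ \sigma u^{1/\gamma}$ |

Option 1 is always optimal, so $\mathcal R(1,T)=0$. For example, take $\gamma=1/2$ and $Z=\{(u,\sqrt u,1):u\in[0,1]\}$. Then $\Theta_Z$ is an arc, so the model has a scalar parameter. Proposition 5 in Appendix A gives
$$\mathcal R(K,T)\approx\begin{cases}K^{2/5}T^{3/5},&2\le K\le T^{1/6},\\ T^{2/3},&T^{1/6}\le K\le T^{1/3},\\ \sqrt{KT},&T^{1/3}\le K\le T.\end{cases}\tag{1}$$
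Thus the regret grows with $K$, stops growing, and then grows again.

## 4 Algorithm

### 4.1 Charges and Barriers

Let $1\le\tau\le T$ be real numbers. In regret bounds, $\tau=T/K$. For a count $m\ge0$, define the *solo* and *crowd charges*
$$\mathsf s_j(\vartheta,m):=\frac mT\,\Delta_j(\vartheta),\qquad \mathsf c_j(\theta,\vartheta,m):=\min\Big\{v(\theta)-v(\vartheta),\ \frac m\tau\big(v(\theta)-\mu(\vartheta,j)\big)\Big\}.$$
Here $\theta$ represents an attractive task and $\vartheta$ a task that may be mistaken for it. Since $\mu(\vartheta,j)\le v(\vartheta)$, the crowd charge *saturates*:
$$\mathsf c_j(\theta,\vartheta,m)=v(\theta)-v(\vartheta)\qquad\text{if }m\ge\tau\text{ and }v(\theta)\ge v(\vartheta).\tag{2}$$
For a count vector $n$, let $B_n(\theta):=\{\vartheta\in\Theta:\sum_jn_jH_j^2(\theta,\vartheta)\le1\}$. The *barrier modulus* is
$$\varphi(T,\tau):=\sup_{\theta\in\Theta,\ n\in[0,T]^M}\ \min_{j\in[M]}\ \max_{\vartheta\in B_n(\theta)}\max\{\mathsf s_j(\vartheta,n_j),\,\mathsf c_j(\theta,\vartheta,n_j)\}.\tag{3}$$
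Define $\varphi_{\rm solo}(T)$ by keeping only $\mathsf s_j$ in (3). Define $\varphi_{\rm crowd}(\tau)$ by keeping only $\mathsf c_j$ and restricting $n$ to $[0,\tau]^M$. All three quantities lie in $[0,1]$.

An *$\varepsilon$-barrier* consists of a center $\theta$, counts $n\in[0,T]^M$, and, for each $j$, a *witness* $\vartheta_j\in B_n(\theta)$ whose solo or crowd charge at count $n_j$ exceeds $\varepsilon$. We speak of solo and crowd witnesses accordingly. An $\varepsilon$-barrier exists exactly when $\varphi(T,\tau)>\varepsilon$.

### 4.2 Optimism with Random Ranks: `RANK-UCB`

Set
$$\beta:=\log(2DKT^2),\qquad\Lambda:=6D\beta,\qquad\varepsilon_0:=\Lambda\,\varphi(T,T/K)+1/T.$$
Let $N_{i,j}(t)$ count the plays of $(i,j)$ before round $t$, and let $\hat g_{i,j}(t)$ be their empirical feedback law. The confidence set is
$$\mathcal C_i(t):=\Big\{\theta\in\Theta:\sum_jN_{i,j}(t)\,H^2\big(\hat g_{i,j}(t),g_j(\cdot;\theta)\big)\le D\beta\Big\}.$$
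Terms with zero count are omitted, and an empty set is replaced by $\Theta$.

**Algorithm 1: `RANK-UCB`**

1. Draw a uniformly random bijection $r:[K]\to[K]$. Then repeat Lines 2–4 for $t=1,\dots,T$.
2. For each task $i$, choose $\tilde\theta_i\in\arg\max_{\theta\in\mathcal C_i(t)}v(\theta)$ and set $U_i:=v(\tilde\theta_i)$.
3. Select a task $i=I_t$ that maximizes $U_i-\varepsilon_0\log_2r(i)$.
4. Play an option $j=J_t$ that minimizes
$$\max_{\vartheta\in\mathcal C_i(t)}\max\big\{\mathsf s_j(\vartheta,N_{i,j}(t)+1),\ \mathsf c_j(\tilde\theta_i,\vartheta,N_{i,j}(t)+1)\big\}.$$

Line 4 may choose a costly test, but only while its charges remain small. Line 3 prevents the algorithm from paying the solo charge on many equally good tasks. That charge is paid only on tasks that beat all tasks of at most half their rank, and there are $O(\log K)$ of these in expectation.

## 5 Theoretical Analysis

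### 5.1 General Regret Bound

**Theorem 1 (Regret of `RANK-UCB`).** *Under Assumption 1, for all $2\le K\le T$ and all task parameters,*
$$\mathbb E[R_T]\le36\,MD\,\beta\log_2K\,\big(T\varphi(T,T/K)+1\big).$$

Theorem 3 below matches this bound, so every continuous model satisfies
$$T\varphi(T,T/K)\ \lesssim\ \mathcal R(K,T)\ \lesssim\ \big(T\varphi(T,T/K)+1\big)\log^2T.\tag{4}$$

*Remark 1.* Either structural assumption of Li et al. gives a constant $A$ with $|\mu(\theta,j)-\mu(\vartheta,j)|\le AH_k(\theta,\vartheta)$ for all $j,k$. In (3), choose $j$ optimal at $\theta$. Its solo charge is at most $2A\sqrt{n_j}/T$, and its crowd charge is at most $A\min\{n_j^{-1/2},\sqrt{n_j}/\tau\}$. Hence $\varphi\le2A/\sqrt\tau$, which recovers their rate.

### 5.2 The Possible Joint Rates

A continuous function $\rho$ on $[0,1]$ is the *profile* of a model if
$$\mathcal R(K,T)\approx T^{\rho(\kappa)},\qquad\kappa:=\log K/\log T.$$
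An affine piece $p+q\kappa$ of the profile is a phase with regret $K^qT^p$.

**Definition 1 (Admissibility).** A continuous function $\rho$ on $[0,1]$ is *admissible* if:

- **(P1)** It has finitely many affine pieces $p+q\kappa$, each with $p,q$ rational, $q\ge0$ and $p+q\le1$.
- **(P2)** For some rational $\gamma\in[0,1/2]$,
$$\rho(\kappa)=\max\{\rho(0),\ 1-\gamma+\gamma\kappa\}\qquad\text{for all }\kappa\ge\frac\gamma{1+\gamma}.$$

**Theorem 2 (Shape of the minimax regret).** *Every model satisfying Assumptions 1 and 2 has an admissible profile. Moreover, $\gamma$ in (P2) can be chosen so that*
$$\mathcal R(K,T)\approx\mathcal R(1,T)+K^\gamma T^{1-\gamma}\qquad\text{whenever }K\ge T^{\gamma/(1+\gamma)},$$
*and in particular whenever $K\ge T^{1/3}$.*

Example (1) shows that the exponent $1/3$ cannot be lowered. Theorems 1 and 2 are proved in Appendices B and C.

## 6 Lower Bounds

The first result shows that the barrier modulus is a lower bound in every model.

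**Theorem 3 (Barrier lower bound).** *Under Assumption 1, for all $2\le K\le T$,*
$$\mathcal R(K,T)\ge\frac{T\varphi(T,T/K)}{32(M+1)^4},\qquad\mathcal R(K,T)\ge\mathcal R(1,T)\ge\frac{T\varphi_{\rm solo}(T)}{8(M+1)^3}.$$

The second shows that Theorem 2 omits no constraint.

**Theorem 4 (Every admissible profile occurs).** *Let $\rho$ be admissible. Each of the following holds with $M\le3$.*

*(i) Some model satisfying Assumptions 1 and 2, with $\dim\Theta\le2$, has profile $\rho$.*

*(ii) Some model with $\Theta=[0,1]$ satisfying Assumption 1 has profile $\rho$.*

*(iii) Given finitely many rational points of $[0,1]$, some model with $\Theta=[0,1]$ satisfying Assumptions 1 and 2 has a profile that agrees with $\rho$ at those points. Profiles of such models can have arbitrarily many flat pieces separated by strictly increasing pieces.*

Together, Theorems 2 and 4(i) give the classification: **the profiles of models satisfying Assumptions 1 and 2 are exactly the admissible functions.** For instance, $K^{1/5}T^{3/5}+\sqrt{KT}$ is the minimax rate of such a model. The similar expression $K^{1/10}T^{7/10}+\sqrt{KT}$ is not, because its first phase extends past $K=T^{1/3}$. The proofs are in Appendix D.

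## 7 Limitations

The bounds differ by a factor of $\log^2T$ and by a polynomial in $M$ and $D$. `RANK-UCB` uses the horizon and the value of $\varphi$, and we make no claim about its running time. For scalar semialgebraic models, we realize a dense set of admissible profiles but do not determine the exact set. All results concern stationary tasks.

## 8 Conclusion

The cost of additional tasks can be computed from the barriers of one task. In semialgebraic models with at least $T^{1/3}$ tasks, choosing an option and choosing a task contribute separately to the regret. With fewer tasks they interact, and Definition 1 describes every rate that this interaction can produce.

## A Application Details

For the inspection model, define
$$G_Z(T,\tau):=\sup_{(u,a,b)\in Z,\ u>0}\min\Big\{u,\ \frac{a\,u^{-1/\gamma}}\tau,\ \frac{b\,u^{-1/\gamma}}T\Big\}.$$

**Proposition 5 (Modulus of the inspection model).** *For all $1\le\tau\le T$, we have $\varphi(T,\tau)\asymp\max\{\tau^{-\gamma},G_Z(T,\tau)\}$.*

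*Proof.* **Lower bound.** Fix $z=(u,a,b)\in Z$ with $u>0$. Take $\theta=(z,1)$, $\vartheta=(z,0)$, $n_1=T$, and $n_2=n_3=\min\{T,u^{-1/\gamma}/4\}$. We have $H_1(\theta,\vartheta)=0$ and $H_j^2(\theta,\vartheta)\le2u^{1/\gamma}$ for $j=2,3$. Hence $\vartheta\in B_n(\theta)$.

By (2), every option with count $T$ has crowd charge $u/2$ at $\vartheta$. If $n_2=n_3<T$, then option 2 has crowd charge at least $\min\{u/2,au^{-1/\gamma}/(8\tau)\}$ at $\vartheta$, and option 3 has solo charge $bu^{-1/\gamma}/(8T)$ at $\theta$. Thus $\varphi\ge G_Z/8$.

By connectedness, $Z$ contains a point with $u=\tau^{-\gamma}$. For this point, $n_2=n_3=\tau/4$, and all three crowd charges at $\vartheta$ are at least $u/8$. Thus $\varphi\ge\tau^{-\gamma}/8$.

**Upper bound.** Consider an $\varepsilon$-barrier with $\varepsilon\ge2\tau^{-\gamma}$. Since $\Delta_1=0$, the witness $\vartheta_1=(u,a,b,\sigma_1)$ is a crowd witness. Put $h:=v(\theta)-v(\vartheta_1)$. Then $h>\varepsilon$ and $n_1h>\tau\varepsilon$. As $v(\theta)\le1$, it follows that $u\ge2h$ and $\sigma_1=0$.

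Since $\gamma\le1/2$, we have $n_1h^2>\tau\varepsilon^2\ge4$. Every $\vartheta'=(u',a',b',\sigma')\in B_n(\theta)$ therefore satisfies $H_1(\vartheta',\vartheta_1)\le2/\sqrt{n_1}<h$. The first three coordinates are probabilities of events under option 1, so each differs from its value at $\vartheta_1$ by less than $h\le u/2$. In particular,
$$u/2\le u'\le3u/2,\qquad a'\le3a/2,\qquad b'\le3b/2,\qquad\sigma'\in\{0,1\}.$$
The center is sound, since otherwise $v(\theta)-v(\vartheta_1)<h/2$. Its fourth bit has mean at least $(u/2)^{1/\gamma}$, while that of $\vartheta_1$ has mean zero. Because $\vartheta_1\in B_n(\theta)$,
$$n_2,n_3\le\bar n:=(u/2)^{-1/\gamma}.$$

Both charges of option 2 are at most $\bar n(3u/4+3a/4)/\tau$ throughout the ball. Hence $\varepsilon\le2\bar na/\tau$.

A crowd witness for option 3 would be flawed and so have $\Delta_3=0$. As $u/2>\varepsilon$, its charge would be at most
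$$\bar nu/\tau=2(u/2)^{1-1/\gamma}/\tau\le2\varepsilon^{1-1/\gamma}/\tau\le2^{1-1/\gamma}\varepsilon<\varepsilon.$$
Option 3 therefore has a solo witness, which gives $\varepsilon\le\bar nb/T$. Together with $\varepsilon\le u$, these inequalities give $\varepsilon\le2^{1+1/\gamma}G_Z$. Hence $\varphi\le\max\{2\tau^{-\gamma},2^{1+1/\gamma}G_Z\}$. ∎

In the example of Section 3.2,
$$G_Z=\sup_{0<u\le1}\min\{u,\ u^{-3/2}/\tau,\ u^{-2}/T\}=\min\{\tau^{-2/5},T^{-1/3}\}.$$
Substituting into (4) gives (1).

## B Proof of Theorem 1

**Confidence sets.** Draw $T$ observations for each task-option pair in advance. Fix a pair, an outcome of probability $p$, and a sample size $m\le T$ with empirical frequency $\hat p$. Chernoff's bound and the inequality $\mathrm{KL}(\mathrm{Ber}(\hat p)\,\|\,\mathrm{Ber}(p))\ge(\sqrt{\hat p}-\sqrt p)^2$ give
$$\Pr\big(m(\sqrt{\hat p}-\sqrt p)^2>\beta\big)\le2e^{-\beta}.$$
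A union bound over the $KDT$ choices shows that, with probability at least $1-1/T$, every $\theta_i$ satisfies the inequality defining $\mathcal C_i(t)$ in every round. The complementary event contributes at most one to the expected regret. Work on the good event.

**The selected option has small charges.** Let $i=I_t$. For $\vartheta\in\mathcal C_i(t)$, the triangle inequality gives
$$\sum_j(N_{i,j}(t)+1)H_j^2(\tilde\theta_i,\vartheta)\le4D\beta+2M\le\Lambda.$$
Thus $\mathcal C_i(t)\subset B_n(\tilde\theta_i)$ for $n_j=(N_{i,j}(t)+1)/\Lambda\le T$. By (3), some option has both charges at most $\varphi$ on this ball. Multiplying its count by $\Lambda\ge1$ multiplies the larger charge by at most $\Lambda$. Since $\Lambda\varphi<\varepsilon_0$ and $\theta_i\in\mathcal C_i(t)$, the selected option $j=J_t$ satisfies, with $m=N_{i,j}(t)+1$,
$$m\Delta_j(\theta_i)<\varepsilon_0T,\qquad\min\Big\{U_i-v(\theta_i),\ \frac{Km}T\big(U_i-\mu(\theta_i,j)\big)\Big\}<\varepsilon_0.\tag{5}$$
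Line 3 and optimism give, for every task $k$,
$$U_i\ge v(\theta_k)+\varepsilon_0\log_2\frac{r(i)}{r(k)}.\tag{6}$$
In particular, $U_i\ge\mu^*-\varepsilon_0\log_2K$.

**Accounting.** Call task $i$ a *record* if $v(\theta_i)>v(\theta_k)$ for every $k$ with $r(k)\le r(i)/2$. Let $X$ be the number of records. Put $x_{i,j}:=\mu^*-\mu(\theta_i,j)-\varepsilon_0(1+\log_2K)$, so that
$$R_T=\varepsilon_0T(1+\log_2K)+\sum_{i,j}N_{i,j}(T+1)\,x_{i,j}.$$
For each pair that is played, consider its last play. In that round, $m=N_{i,j}(T+1)$ and $x_{i,j}\le U_i-\varepsilon_0-\mu(\theta_i,j)$.

- If $U_i-v(\theta_i)\ge\varepsilon_0$, the second inequality in (5) gives $mx_{i,j}\le\varepsilon_0T/K$.
- Otherwise $x_{i,j}\le\Delta_j(\theta_i)$, so $mx_{i,j}\le\varepsilon_0T$. Also, (6) gives $v(\theta_i)>U_i-\varepsilon_0\ge v(\theta_k)$ whenever $r(k)\le r(i)/2$. Hence $i$ is a record.

Summing over pairs yields $R_T\le\varepsilon_0T(1+\log_2K+M+MX)$.

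By exchangeability, the task of rank $\ell$ is a record with probability at most $1/(\lfloor\ell/2\rfloor+1)\le2/(\ell+1)$. Hence $\mathbb E X\le2\log(K+1)\le3\log_2K$. We conclude that $\mathbb E R_T\le6M\varepsilon_0T\log_2K+1$. Substituting $\varepsilon_0T=6D\beta T\varphi+1$ proves the theorem. ∎

## C Proofs for the Classification

### C.1 Properties of the Modulus

**Lemma 1 (Monotonicity and decoupling).** *Under Assumption 1, the following hold on $\{1\le\tau\le T\}$.*

*(a) The function $\varphi$ is nonincreasing in each variable, and $\varphi(\lambda T,\lambda\tau)\ge\varphi(T,\tau)/\lambda$ for $\lambda\ge1$.*

*(b) $\varphi(T,\tau)\ge\max\{\varphi_{\rm solo}(T),\varphi_{\rm crowd}(\tau)\}$.*

*(c) If $\max\{\varphi_{\rm solo}(T),1/T\}\le\varepsilon<\varphi(T,\tau)$, then $\varphi_{\rm crowd}(\min\{\tau,\varepsilon T\})>\varepsilon$.*

*Proof.* (a) Decreasing $\tau$ does not decrease any positive charge. To pass from $T$ to $T'\in[\tau,T]$, replace each count $n_j$ in a barrier by $n_j':=\min\{n_j,T'\}$. The ball can only grow. Solo witnesses remain valid because $n_j'/T'\ge n_j/T$, and crowd witnesses remain valid by (2). Finally, multiplying both $T$ and $\tau$ by $\lambda$ divides each positive charge by at most $\lambda$.

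(b) This follows from the definitions.

(c) Take an $\varepsilon$-barrier. Since $\varphi_{\rm solo}(T)\le\varepsilon$, at least one witness $\vartheta_*$ is a crowd witness, so $v(\theta)-v(\vartheta_*)>\varepsilon$. Let $\tau':=\min\{\tau,\varepsilon T\}$ and cap all counts at $\tau'$. Again the ball can only grow.

If $n_j\ge\tau'$, then $\vartheta_*$ is a crowd witness for $j$ at $\tau'$ by (2). If $n_j<\tau'$, every solo charge of $j$ is at most $n_j/T<\varepsilon$. Its original witness is therefore a crowd witness, and it remains one at $\tau'\le\tau$. Every option now has a crowd witness. ∎

We use the following standard facts about semialgebraic sets [Bochnak et al., 1998]:

- They are closed under first-order definitions. Connected ones are connected by semialgebraic paths, and compact ones admit semialgebraic triangulations.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
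- A semialgebraic function of one variable is differentiable outside a finite set. If it is positive near infinity, it is asymptotic to a constant times a rational power.

Under Assumption 2, the first fact shows that $\varphi$ and $\varphi_{\rm crowd}$ are semialgebraic.

**Lemma 2 (Crowd exponent).** *Under Assumptions 1 and 2, $\varphi_{\rm crowd}(\tau)\asymp\tau^{-\gamma}$ on $[1,\infty)$ for some rational $\gamma\in[0,1/2]$.*

*Proof.* Join two parameters of different value by a continuous semialgebraic path. Along it, $v$ and all functions $\sqrt{g_j(y;\cdot)}$ are differentiable outside a finite set. Hence there is a point $\theta$ of the path at which all are differentiable and $v$ has nonzero derivative.

For every small $h>0$, moving by $h$ in the appropriate direction gives a point $\vartheta$ with $v(\theta)-v(\vartheta)\gtrsim h$ and $\sum_jH_j^2(\theta,\vartheta)\lesssim h^2$. Take all $n_j=\tau$, and let $h$ be a sufficiently small constant times $\tau^{-1/2}$. By (2), $\varphi_{\rm crowd}(\tau)\gtrsim\tau^{-1/2}$ for all $\tau\ge1$. Since $\varphi_{\rm crowd}\le1$, the third fact above proves the claim. ∎

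**Lemma 3 (Piecewise linear exponents).** *Under Assumptions 1 and 2, let $E(\xi,\eta):=-\log\varphi(e^\xi,e^\eta)$ on the cone $0\le\eta\le\xi$. There is a continuous function $E_0$ with $E-E_0$ bounded and a partition of the cone into finitely many sectors such that, on each sector, $E_0=\alpha\xi+q\eta$ with rational $\alpha,q\ge0$.*

*Proof.* Lemmas 1(b) and 2 give $\varphi>0$. By Lemma 1(a), $E$ is nondecreasing in each variable and $E(\xi+h,\eta+h)\le E(\xi,\eta)+h$ for $h\ge0$. Thus $E$ is Lipschitz.

Choose a nonzero polynomial $P$ with $P(T,\tau,\varphi(T,\tau))=0$. At each point, the largest term of $P$ in absolute value is at most a fixed multiple of the second largest. Taking logarithms gives a constant $C$ and finitely many nonzero integer vectors $k$ such that, at each point, one of them satisfies
$$|k_1\xi+k_2\eta+k_3E(\xi,\eta)|\le C.$$
Vectors with $k_3=0$ describe strips around lines through the origin. Outside these strips, $|E-\ell|\le C$ for some $\ell$ in a fixed finite set of rational linear forms.

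Cut the cone along the central lines of the strips and along every line where two distinct forms agree. In each resulting sector, consider the points at distance greater than $C'$ from the boundary. They form a nonempty convex set. For large $C'$, this set avoids the strips, and distinct forms differ on it by more than $2C$. The relatively closed sets $\{|E-\ell|\le C\}$ therefore partition it. By connectedness, one form serves throughout.

Every point of the sector is within bounded distance of this convex set. Since $E$ is Lipschitz, $E-\ell$ is bounded on the whole closed sector. Define $E_0=\ell$ there. Forms from adjacent sectors have bounded difference on their common ray, so they agree on it. Finally, $E_0(\xi,\eta)=\lim_{\lambda\to\infty}E(\lambda\xi,\lambda\eta)/\lambda$ is nondecreasing in each variable, so its coefficients are nonnegative. ∎

### C.2 Proof of Theorem 2

Lemmas 1(b) and 2 give $T\varphi(T,T/K)\gtrsim\sqrt{KT}$. The additive constant in (4) can therefore be dropped. By Lemma 3, the model has profile
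$$\rho(\kappa):=1-E_0(1,1-\kappa).$$
Its pieces are $(1-\alpha-q)+q\kappa$ with rational $\alpha,q\ge0$. This proves (P1).

Let $\gamma$ be as in Lemma 2. Any $\varepsilon$ satisfying the hypothesis of Lemma 1(c) obeys $\varepsilon\lesssim\min\{\tau,\varepsilon T\}^{-\gamma}$. Hence either $\varepsilon\lesssim\tau^{-\gamma}$ or $\varepsilon\lesssim T^{-\gamma/(1+\gamma)}$. Since $1/T\le\tau^{-\gamma}$, it follows that
$$\varphi(T,\tau)\lesssim\varphi_{\rm solo}(T)+\tau^{-\gamma}+T^{-\gamma/(1+\gamma)}.$$
Suppose that $\tau\le T^{1/(1+\gamma)}$, which corresponds to $\kappa\ge\gamma/(1+\gamma)$. The last term is then at most $\tau^{-\gamma}$. Lemmas 1(a), 1(b) and 2 now give
$$\varphi(T,\tau)\lesssim\varphi_{\rm solo}(T)+\tau^{-\gamma}\le\varphi(T,T)+\tau^{-\gamma}\lesssim\varphi(T,\tau).\tag{7}$$
Since $\varphi(T,T)\asymp T^{\rho(0)-1}$, comparing exponents proves (P2).

In the same range, (4), (7) and the solo bound in Theorem 3 give
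$$\mathcal R(K,T)\lesssim\big(\mathcal R(1,T)+K^\gamma T^{1-\gamma}\big)\log^2T.$$
Theorem 3 and (7) give the reverse inequality without logarithms. ∎

## D Lower Bound Proofs

### D.1 Proof of Theorem 3

If all tasks have the same parameter, a $K$-task policy can be simulated on one task. Hence $\mathcal R(K,T)\ge\mathcal R(1,T)$.

Fix a policy, a number $\varepsilon>0$, and an $\varepsilon$-barrier for $(T,T/K)$. Put $L:=M+1$, $m_j:=n_j/(4L^2)$, and $\vartheta_0:=\theta$. Note that $\sum_jm_j\le T/2$.

**Change of measure.** Distinguish one task. Fix a distribution for its index and for the parameters of the other tasks. Let $\mathbb P_\omega$ be the law of the interaction when the distinguished task has parameter $\omega$.

For $j\in[M]$, let $A_j$ be the event that, within $T$ rounds, $j$ is the first option whose number of uses on this task exceeds its threshold $m_j$. Let $A_0$ be the event that no option exceeds its threshold. These $L$ events partition the sample space.

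Draw all observations in advance. An option is selected before its feedback is seen, so the events depend on the distinguished task's observations only through the first $\lfloor m_k\rfloor$ draws of each option $k$. For $\omega\in B_n(\theta)$, this gives
$$|\mathbb P_\theta(A_j)-\mathbb P_\omega(A_j)|\le\Big(\sum_km_kH_k^2(\theta,\omega)\Big)^{1/2}\le\frac1{2L}.$$
Some $j\in\{0,\dots,M\}$ has $\mathbb P_\theta(A_j)\ge1/L$. For this $j$,
$$\mathbb P_{\vartheta_j}(A_j)\ge\frac1{2L}.\tag{8}$$
If $j\ge1$ and $\vartheta_j$ is a solo witness, the expected regret under $\mathbb P_{\vartheta_j}$ is at least
$$\frac{m_j\Delta_j(\vartheta_j)}{2L}\ge\frac{\varepsilon T}{8L^3}.\tag{9}$$

**All witnesses are solo witnesses.** Apply the argument to a one-task policy. The event $A_0$ is impossible, so (9) bounds $\mathcal R(1,T)$ and hence $\mathcal R(K,T)$. This also proves the second statement of the theorem.

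**Some witness is a crowd witness.** Let $S\subset[M]$ be the set of options whose witnesses are crowd witnesses. Let $\pi$ be the law of $\vartheta_J$ for $J$ uniform on $S$. Each such witness has value below $v(\theta)-\varepsilon$. By connectedness, there is $\theta^\circ$ with $v(\theta^\circ)=v(\theta)-\varepsilon/2$.

Give task $K$ the parameter $\theta^\circ$. Choose the distinguished index uniformly from $[K-1]$, and draw the other $K-2$ parameters independently from $\pi$. Let $j$ satisfy (8).

- If $j=0$, give the distinguished task the parameter $\theta$. On $A_0$, at least $T/2$ rounds are spent on other tasks, each at a loss of at least $\varepsilon/2$. The expected regret is at least $\varepsilon T/(8L)$.
- If $j\in[M]\setminus S$, inequality (9) applies.
- If $j\in S$, draw the distinguished parameter from $\pi$ as well.

In the last case, the first $K-1$ parameters are i.i.d., so the distinguished index is independent of the parameters and of the interaction. The expected regret is thus at least $K-1$ times the expected regret incurred on the distinguished task.

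With probability at least $1/M$, that task has parameter $\vartheta_j$. Because $v(\theta)-\mu(\vartheta_j,j)>\varepsilon$, each use of option $j$ on it then loses at least
$$v(\theta^\circ)-\mu(\vartheta_j,j)\ge\tfrac12\big(v(\theta)-\mu(\vartheta_j,j)\big).$$
By (8) and the definition of a crowd witness, the expected regret is at least
$$\frac K2\cdot\frac1L\cdot\frac1{2L}\cdot\frac{n_j}{4L^2}\cdot\frac{v(\theta)-\mu(\vartheta_j,j)}2\ge\frac{\varepsilon T}{32L^4}.$$

In every case, some fixed instance has expected regret at least $\varepsilon T/(32L^4)$. Let $\varepsilon$ increase to $\varphi(T,T/K)$. ∎

### D.2 Proof of Theorem 4

Composing a model with a continuous surjection $[0,1]\to\Theta$ leaves its minimax regret unchanged. By triangulation and the Hahn–Mazurkiewicz theorem, such a surjection exists for every compact connected semialgebraic $\Theta$. Hence (i) implies (ii).

If $\dim\Theta=1$, then $\Theta$ is semialgebraically homeomorphic to a finite connected graph. A walk through all its edges gives a semialgebraic surjection. For (iii), it therefore suffices to construct a one-dimensional model.

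By (P1), $\rho$ is nondecreasing and at most one. Let $\kappa_0:=\gamma/(1+\gamma)$. The line $1-\gamma+\gamma\kappa$ takes the value $1/(1+\gamma)$ at $\kappa_0$. In each case below we compute $\varphi$ and apply (4).

**Case 1: $\rho(0)=1$.** Then $\rho\equiv1$. Take $\Theta=[0,1]$ and one option with reward $\theta$ and constant feedback. This model has $\varphi\equiv1$.

In the remaining cases $\rho(0)<1$, so (P2) forces $\gamma>0$.

**Case 2: $1/(1+\gamma)<\rho(0)<1$.** By (P2), $\rho(\kappa_0)=\rho(0)$. Monotonicity then gives $\rho(\kappa)=\max\{1-\delta,1-\gamma+\gamma\kappa\}$ on all of $[0,1]$, where $\delta:=1-\rho(0)\in(0,1/3)$.

Let $\Theta$ consist of the points $(u,w_1,w_2)\in[0,1]^3$ with at most one nonzero coordinate. There are two options, with rewards $1-u/2-w_j/2$. Both return three independent bits with means $u^{1/\gamma}$, $w_1^{1/\delta}$ and $w_2^{1/\delta}$.

For the lower bound, center a barrier at the origin. Counts $n_j=T/4$ and witnesses with $w_j=T^{-\delta}$ give $\varphi\ge T^{-\delta}/8$. Counts $n_j=\tau/4$ and the witness with $u=\tau^{-\gamma}$ give $\varphi\ge\tau^{-\gamma}/8$.

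For the upper bound, take any center and choose $j$ with $w_j=0$ there. We may assume $n_j>0$, since otherwise no charge of $j$ is positive. We have $|x^s-y^s|\ge|x-y|^s$ for $x,y\ge0$ and $s\ge1$. Hence every point $(u',w_1',w_2')$ in the ball satisfies $w_j'\le n_j^{-\delta}$ and $|u'-u|\le n_j^{-\gamma}$. The solo charge is at most $n_j^{1-\delta}/T\le T^{-\delta}$. A positive crowd charge requires $u'>0$, and hence $w_j'=0$. It is then at most $\min\{n_j^{-\gamma},n_j^{1-\gamma}/\tau\}\le\tau^{-\gamma}$.

Thus $\varphi\asymp T^{-\delta}+\tau^{-\gamma}$. The models in Cases 1 and 2 are one-dimensional and have profile exactly $\rho$.

**Case 3: $\rho(0)\le1/(1+\gamma)$.** Define $f(T,T^{1-\kappa}):=T^{\rho(\kappa)-1}$ for $T\ge1$ and $\kappa\in[0,1]$. On the region corresponding to a piece $p+q\kappa$,
$$f(T,\tau)=T^{-(1-p-q)}\tau^{-q}.$$
By (P1), $f$ is continuous, semialgebraic, and nonincreasing in each variable. By (P2), $f=\tau^{-\gamma}$ when $\tau\le T^{1/(1+\gamma)}$. Monotonicity therefore gives $f\ge\tau^{-\gamma}$ everywhere, and
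$$\tau^{-\gamma}\le f(T,\tau)\le T^{-\gamma/(1+\gamma)}\quad\text{on }W:=\{(T,\tau):T\ge1,\ T^{1/(1+\gamma)}\le\tau\le T\}.\tag{10}$$
The bound $f\ge\tau^{-\gamma}$ also implies $\rho(\kappa)\ge\kappa$. On each piece we then have $\kappa\le p+q\kappa\le p+(1-p)\kappa$, so $p\ge0$. Consequently,
$$f(\lambda T,\lambda\tau)\ge f(T,\tau)/\lambda\qquad(\lambda\ge1).\tag{11}$$

For $(T',\tau')\in W$, set
$$z(T',\tau'):=\big(u,\ \tau'u^{1+1/\gamma},\ T'u^{1+1/\gamma}\big),\qquad u:=f(T',\tau').$$
Let $Z$ be the closure of $z(W)$. By (10), $Z\subset\{0\le u\le a\le b\le1\}$. It is compact, connected, semialgebraic, and of dimension at most two. It contains $z(1,1)=(1,1,1)$. It also meets $\{u=0\}$, because $u\to0$ as $T'\to\infty$. Thus $Z$ defines an inspection model satisfying Assumptions 1 and 2.

Taking the closure does not change the supremum defining $G_Z$, so
$$G_Z(T,\tau)=\sup_{(T',\tau')\in W}f(T',\tau')\min\{1,\ \tau'/\tau,\ T'/T\}.\tag{12}$$
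Fix $(T',\tau')\in W$ and let $\lambda:=\max\{1,\tau/\tau',T/T'\}$. Monotonicity and (11) give
$$f(T,\tau)\ge f(\lambda T',\lambda\tau')\ge f(T',\tau')/\lambda.$$
Hence $G_Z\le f$. Equality holds on $W$, by taking $(T',\tau')=(T,\tau)$, and $f=\tau^{-\gamma}$ outside $W$. Therefore $\max\{\tau^{-\gamma},G_Z\}=f$. Proposition 5 and (4) now prove (i).

**Scalar semialgebraic models in Case 3.** Let $\kappa_1<\dots<\kappa_s$ consist of $\kappa_0$ and the prescribed points below it. Replace $W$ by the union of the curves $\{(T',(T')^{1-\kappa_\ell}):T'\ge1\}$. These curves meet at $(1,1)$. The resulting set $Z$ has all the properties required in Section 3.2, and $\Theta_Z$ is semialgebraic and one-dimensional.

Put $d_\ell:=1-\rho(\kappa_\ell)$, so that $0<d_\ell\le\gamma(1-\kappa_\ell)$. On curve $\ell$, the expression in (12) is
$$\min\big\{(T')^{-d_\ell},\ (T')^{1-\kappa_\ell-d_\ell}/\tau,\ (T')^{1-d_\ell}/T\big\}.$$
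The first term decreases in $T'$ and the other two increase. The maximum is therefore attained at $T'=\max\{T,\tau^{1/(1-\kappa_\ell)}\}$. By Proposition 5 and (4), the model has profile
$$\tilde\rho(\kappa)=\max\Big\{1-\gamma(1-\kappa),\ \max_\ell\min\Big\{1-d_\ell,\ 1-d_\ell\frac{1-\kappa}{1-\kappa_\ell}\Big\}\Big\}.$$
Restricting the supremum in (12) gives $\tilde\rho\le\rho$. The displayed formula gives equality at every $\kappa_\ell$ and on $[\kappa_0,1]$.

Finally, apply this construction to the admissible function $\rho(\kappa)=\max\{(3+\kappa)/5,(1+\kappa)/2\}$, for which $\gamma=1/2$. Here $d_\ell$ is strictly decreasing in $\ell$, and $d_\ell/(1-\kappa_\ell)$ is strictly increasing. For $1<\ell<s$, the function $\tilde\rho$ is therefore strictly increasing just before $\kappa_\ell$ and constant just after it. Since $s$ is arbitrary, this proves (iii). ∎
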